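# How Much Can Parameter Freezing Accelerate VQE? A Light-Cone Speed Limit for Gaussian-Initialized CZ Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing parameters makes each iteration of a variational quantum eigensolver (VQE) cheaper. We ask how far it can also reduce the number of iterations. We study the CZ–RY–RX ansatz on a ring, with $L$ layers and Gaussian initial angles of variance $O(1/L)$. It is trained by exact gradient steps that satisfy a sufficient-decrease condition.

After $T$ steps of size $O(1/L)$, under any freezing schedule, the circuit has an approximate light cone of radius $O(T\log^3T)$ at most sites, whatever its depth. On sufficiently long rings, the expected energy error per site is then $\Omega(1/(T\log^3T))$ for every periodic, finite-range, time-reversal-invariant chain with a unique gapped ground state. For the XX chain it is $\Omega(1/(T^2\log^6T))$.

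The gapped bound is tight up to logarithms. For a chain of decoupled dimers, with aligned local frames and initial variance at most $L^{-8}$, we give a fixed mask that reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Unfrozen training on the same instance needs $\widetilde\Omega(1/\varepsilon)$ steps, at every depth and every constant step size that gives sufficient decrease.

## 1 Introduction

The cost of training a VQE is the number of iterations times the measurement cost of one gradient. Parameter freezing is usually aimed at the second factor. Peng et al. [1] record which parameters become inactive under an adaptive freezing rule (APFA), and train a predictor (TITAN) to select them in advance. They prove that a Gaussian initialization with random single-qubit frames keeps gradients from vanishing exponentially in the depth. They also report that freezing accelerates convergence by up to a factor of three.

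This last observation calls for an explanation, since freezing only removes descent directions. *How fast can this ansatz be trained, and how much can a mask change the answer?*

We approach the question through the distance over which the trained circuit spreads information. The standard Lieb–Robinson estimate is too weak for this purpose, because the initial angles on one qubit already have total absolute value of order $\sqrt L$. Estimates for independent random gates do not apply either, because every trained angle depends on the initialization.

Our first contribution is a light-cone bound that allows arbitrary dependence on the initialization (Theorem 1). The second converts it into energy bounds for gapped time-reversal-invariant chains and for the XX chain (Theorem 2). Together they show that, under sufficient decrease, progress is limited by $L\sum_t\eta_t$, where $\eta_t$ are the step sizes, regardless of the masks (Theorem 3). With random frames, the large initial gradient forces a constant step size to be $O(1/L)$ if the first step is unmasked.

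A mask applied from the start can escape this restriction on the step size. Our third contribution is an instance, with small initial variance and aligned frames, where this reduces the iteration count exponentially (Theorem 4).

## 2 Background and Related Works

**Ansatz and initialization.** Place $N$ qubits on a ring and let $\mathrm{CZ}=\prod_n\mathrm{CZ}_{n,n+1}$. We use the circuit of [1, Appendix C] with this layout, numbering layers in the order in which they act:

$$V(\theta)=U\,(\mathrm{CZ}\,\mathrm{RY}_L\mathrm{RX}_L)\cdots(\mathrm{CZ}\,\mathrm{RY}_1\mathrm{RX}_1),\qquad U=\bigotimes_nU_n. \tag{1}$$

Each rotation has the form $e^{-i\theta X/2}$ or $e^{-i\theta Y/2}$ and has its own angle. The *frames* $U_n$ are untrained single-qubit unitaries. The initial angles $\theta^0_j$ are independent $\mathcal N(0,\gamma^2)$ variables with $0\le\gamma^2\le c_0/L$. In the *enhanced Gaussian initialization* of [1], the frames are also drawn independently from a unitary 2-design.

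For a Hamiltonian $H$ with ground energy $E_0$, write

$$f(\theta)=\langle0|V(\theta)^\dagger HV(\theta)|0\rangle,\qquad \mathcal E(\theta)=\frac{f(\theta)-E_0}{N}.$$

Constants $c,C>0$ may change from line to line. They depend only on the interaction, on $c_0$, and on stated tolerances. Logarithms have base two.

**Training with masks.** The update is $\theta^{t+1}=\theta^t-\eta_t\,m_t\odot\nabla f(\theta^t)$. The step sizes $\eta_t>0$ are deterministic, while the binary masks $m_t$ may depend on anything. A *descent run* satisfies, almost surely,

$$f(\theta^{t+1})\le f(\theta^t)-\frac{\eta_t}{2}\|m_t\odot\nabla f(\theta^t)\|^2. \tag{2}$$

This holds, for example, when $\eta_t$ is at most the inverse smoothness constant of $f$ in the active coordinates.

**Hamiltonians.** An operator is *even* (*odd*) if its Pauli expansion contains only strings of even (odd) weight. A Hamiltonian is even exactly when it is invariant under spin time reversal.

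A *gapped even chain* has the form $H=\sum_xh_x$. Here $h_x$ is a translate of a fixed even Hermitian operator, acting on cells $x,x+1$ of $p$ qubits each. We require the infinite chain to have a unique ground state $\omega$, whose GNS Hamiltonian satisfies $H_\omega\ge\Delta(1-|\Omega\rangle\langle\Omega|)$ with $\Delta>0$. On the ring, $p$ divides $N$. Examples include antiferromagnetic Heisenberg chains in which every second bond is sufficiently weak [2].

We also treat the gapless *XX chain* $H=\sum_n(X_nX_{n+1}+Y_nY_{n+1})$, a periodic version of one of the benchmarks in [1].

**Related works.** *(i) Freezing.* Besides TITAN, freezing-based optimizers include WSBD [3]. We know of no earlier proof that freezing can reduce the iteration count of a VQE exponentially.

*(ii) Initialization and convergence.* Small-angle initializations guarantee large gradients at the start of training [1, 4, 5]. Fast convergence is known for certain overparameterized ansätze [6]. Our bounds go in the other direction, follow the whole trajectory, and are uniform in the depth.

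*(iii) Light cones.* We use the path expansion of Lieb and Robinson [7] and the Markov chain on squared Pauli coefficients familiar from random circuits [8]. Operator-norm light cones for random Hamiltonians are studied in [9]. The additional difficulty here is a perturbation chosen after the randomness is known.

*(iv) Symmetry.* Bremner et al. [10] showed that odd interactions generate only odd interactions. Xu et al. [11] use a reversal symmetry of fixed Clifford entanglers to obtain selection rules for classifiers. The idea that symmetry and a light cone force an error of order $1/L$ is due to Bravyi et al. [12], in the setting of QAOA. We extend it from depth to training time, and to all gapped even chains.

## 3 The Speed Limit and the Effect of Freezing

### 3.1 Light Cone of the Trained Circuit

Let $S_R(n)$ be the set of sites within distance $R$ of $n$. A unitary $V$ is *$(R,R',\kappa)$-local at $n$* if the following holds for every $O$ supported in $S_R(n)$ with $\|O\|\le1$. Both $VOV^\dagger$ and $V^\dagger OV$ lie within $\kappa$, in operator norm, of operators supported in $S_{R'}(n)$.

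We measure displacement from the initialization by a number $A\ge2$ such that

$$\mathbb E\|\theta-\theta^0\|^2\le AN/L. \tag{3}$$

The random vector $\theta$ may depend on $\theta^0$ in any way.

**Theorem 1 (Light cone).** *For every $\kappa\in(0,1)$ there is a constant $C$ with the following property. Assume (3), and let $\ell\ge\min\{L,CA\log^3A\}$ be an integer. For any frames and an independent uniform site $n$, the circuit $V(\theta)$ is $(\ell,8\ell,\kappa)$-local at $n$ with probability at least $1-\kappa$.*

### 3.2 From the Light Cone to the Energy

**Theorem 2 (Energy near the initialization).** *Assume (3) and put $\ell_*=\min\{L,A\log^3A\}$. The following hold for any frames.*

*(a) For a gapped even chain and $N\ge C\ell_*$, we have $\mathbb E\,\mathcal E(\theta)\ge c/\ell_*$.*

*(b) For the XX chain and $N\ge C\ell_*^2$, we have $\mathbb E\,\mathcal E(\theta)\ge c/\ell_*^2$.*

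*Without assumption (3), every gapped even chain satisfies*

$$\liminf_{L\to\infty}\ \liminf_{N\to\infty}\ L\min_\theta\mathcal E(\theta)\ge\Delta/4. \tag{4}$$

The chain need not be frustration free. In what follows, set $z=1$ for a gapped even chain and $z=2$ for the XX chain.

**Theorem 3 (Speed limit).** *Consider a descent run with arbitrary masks on either type of chain.*

*(a) With $A=2+L\sum_{t<T}\eta_t$ and $N\ge C(A\log^3A)^z$,*

$$\mathbb E\,\mathcal E(\theta^T)\ge c\,(A\log^3A)^{-z}.$$

*(b) Suppose the initialization is enhanced Gaussian, the step size $\eta$ is constant, and the first step is unmasked. Then $\eta\le C/L$. Consequently, at every depth, for $T\ge2$ and $N\ge C(T\log^3T)^z$,*

$$\mathbb E\,\mathcal E(\theta^T)\ge c\,(T\log^3T)^{-z}. \tag{5}$$

*(c) Let $a>z/(z+1)$ and $K\ge1$. There are $T_0,N_0$, independent of $L$, such that no run as in (b) with $N\ge N_0$ satisfies $\mathbb E\,\mathcal E(\theta^t)\le Kt^{-a}$ for all $1\le t\le T_0$.*

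Parts (b) and (c) cover plain gradient descent and noiseless gradient-descent APFA with its unmasked warm-up, whenever (2) holds. For gapped even chains, part (c) excludes every size-independent convergence rate $O(t^{-a})$ with $a>1/2$.

### 3.3 A Mask with an Exponential Advantage

For even $N$, let $|\Phi\rangle=\mathrm{CZ}_{1,2}|{+}{+}\rangle$ and

$$H_{\rm dim}=\sum_{y=1}^{N/2}\big(1-|\Phi\rangle\langle\Phi|\big)_{2y-1,2y},\qquad 1-|\Phi\rangle\langle\Phi|=\frac{3-XZ-ZX-YY}{4}.$$

This is a gapped even chain with $E_0=0$ and $\Delta=1$. Up to local rotations, scale and a constant, it is the Heisenberg interaction on alternate bonds.

**The sawtooth mask.** Starting at site 1, divide the ring into blocks of $2L$ sites and at most one shorter block. In a block of $2L'$ sites, assign the labels

$$r_1=0,\qquad r_x=\min\{x,\,2L'+1-x\}\quad(2\le x\le2L').$$

On each site with $r_x\ge1$, train the RY angle in layer $L+1-r_x$. Freeze every other angle at its initial value. Fewer than $N$ of the $2NL$ parameters remain active.

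**Theorem 4 (Acceleration by freezing).** *Let $H=H_{\rm dim}$, $U=1$ and $\gamma\le L^{-4}$.*

*(a) With the sawtooth mask and any constant step size $0<\eta\le1$,*

$$\mathbb E\,\mathcal E(\theta^T)\le\frac1{4L}+\frac{C}{L^2}+\frac1N+2e^{-\eta T/8}. \tag{6}$$

*For $\gamma=0$, this run is a descent run.*

*(b) Every constant-step descent run with an unmasked first step obeys (5) with $z=1$, for $T\ge2$ and $N\ge CT\log^3T$.*

Take $\varepsilon$ small and $N\ge C/\varepsilon$. The mask reaches error $\varepsilon$ with $L=\lceil1/\varepsilon\rceil$, $\eta=1$ and $T=O(\log(1/\varepsilon))$. The runs in (b) need $\Omega(\varepsilon^{-1}/\log^3(1/\varepsilon))$ steps, whichever depth they use.

The frozen run has $L\sum_t\eta_t=O(L\log L)$, so Theorem 3(a) with $z=1$ is tight up to logarithms. Moreover, (4) and (6) have the same leading constant. On long rings, the mask therefore loses nothing to leading order against the global optimum of the fully trainable circuit.

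## 4 Conclusion

For descent runs on the chains studied here, the accumulated step size $L\sum_t\eta_t$ limits the attainable accuracy under every freezing schedule. A mask can beat the iteration bound (5) only by making larger steps admissible. The sawtooth example shows that this gain can be exponential.

**Limitations.** The training bounds assume exact gradients and condition (2). Other optimizers are covered only through their displacement, by Theorem 2. The lower bounds allow the variance $c_0/L$ and the random frames of [1], whereas Theorem 4 uses a smaller variance and aligned frames. We do not know whether its speed-up survives without these two restrictions. We also do not know whether the XX bound, or the exponents in Theorem 3(c), are attained.

# Appendix

## A Proof for Theorem 1

Moving every CZ layer in (1) to the left gives

$$V(\theta)=U\,\mathrm{CZ}^L\,e^{-i\theta_PG_P/2}\cdots e^{-i\theta_1G_1/2},\qquad P=2NL.$$

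If parameter $j$ sits at site $n(j)=x$, its generator is $X_x$ or $Y_x$ in odd layers. In even layers it is $Z_{x-1}X_xZ_{x+1}$ or $Z_{x-1}Y_xZ_{x+1}$.

Put $\delta=\theta-\theta^0$. Let $W_j$ be the product of the first $j$ rotations at their initial angles, and let $\widehat G_j=W_j^\dagger G_jW_j$. Induction on $j$ gives

$$V(\theta)=U\,\mathrm{CZ}^L\,W_PD,\qquad D=e^{-i\delta_P\widehat G_P/2}\cdots e^{-i\delta_1\widehat G_1/2}. \tag{7}$$

Let $\Pi_S$ delete the Pauli strings not supported in $S$. It is a normalized partial trace, and so a contraction in operator norm. Write $J^r$ for the $r$-neighborhood of an arc $J$. We first treat $W_j$ and $D$ separately.

**Lemma 1.** *Let $Q$ be a Pauli string supported in $J$, and let $O$ be $W_j^\dagger QW_j$ or $W_jQW_j^\dagger$. Then, for every $r\ge0$,*

$$\mathbb E\|O-\Pi_{J^r}O\|^2\le C\,2^{|J|}16^{-2r}.$$

*Proof.* Conjugation by one rotation fixes the strings that commute with its generator $G$. It rotates the coefficients of each remaining pair $Q',\ iGQ'$ through its angle. That angle is symmetric and independent of the current coefficients, so cross terms vanish in expectation.

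The expected squared coefficients are therefore the law of a Markov chain on strings. At each gate, an anticommuting string is multiplied by $G$ with probability $\mathbb E\sin^2\theta^0_1\le\gamma^2$.

Put $k=\lfloor r/2\rfloor+1$. To leave $J^r$, the chain must leave $J^0,J^2,\dots,J^{2k-2}$ for the first time at $k$ distinct gates, in that order. At most eight generators per layer straddle the boundary of any one of these sets. For $k\le L$, the probability of leaving $J^r$ is thus at most

$$8^k\binom{L+k-1}{k}\gamma^{2k}\le\frac{(16c_0)^k}{k!}=:p_r.$$

For $k>L$, the operator $O$ is supported in $J^r$, since each layer consists of commuting gates on at most three sites. In both cases $\mathbb E\|O-\Pi_{J^r}O\|_2^2\le p_r$, where $\|\cdot\|_2$ is the normalized Hilbert–Schmidt norm.

An operator on $s$ qubits satisfies $\|\cdot\|\le2^{s/2}\|\cdot\|_2$. Applying this to each increment $(\Pi_{J^{r'+1}}-\Pi_{J^{r'}})O$ gives

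$$\big(\mathbb E\|O-\Pi_{J^r}O\|^2\big)^{1/2}\le\sum_{r'\ge r}2^{|J|/2+r'+1}\sqrt{p_{r'}}.$$

The claim follows because $p_r$ decays faster than any exponential. □

**Lemma 2.** *Assume (3) and fix $\kappa\in(0,1)$. If $CA\log^3A\le R\le4L$, then $D$ is $(R,2R,\kappa)$-local at a uniform site $n$ with probability at least $1-\kappa$.*

*Proof.* We first truncate the generators. Put $r=\lceil\log R\rceil$ and $d_j=\max\{0,\operatorname{dist}(n(j),n)-3R\}$. Define

$$K_j=S_{r+d_j+1}(n(j)),\qquad G'_j=\Pi_{K_j}\widehat G_j,\qquad \Xi=\sum_j2^{-d_j}\delta_j^2.$$

Let $D'$ be the product in (7) with $G'_j$ in place of $\widehat G_j$. Averaging over $n$ and using (3) gives $\mathbb E\,\Xi\le7RA/L$. Lemma 1 gives

$$\mathbb E\sum_j2^{d_j}\|\widehat G_j-G_j'\|^2\le CLR\,16^{-2r}.$$

By Cauchy–Schwarz, which needs no independence,

$$\mathbb E\|D-D'\|\le\tfrac12\,\mathbb E\sum_j|\delta_j|\,\|\widehat G_j-G'_j\|\le CR\sqrt A\,16^{-r}\le CR^{-2}. \tag{8}$$

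Next we bound the spreading under $D'$ deterministically. Put $b=2r+3$ and $k=\lfloor R/b\rfloor\le L$. For $0\le q\le k$, let $B_q=S_{R+qb}(n)\subseteq S_{2R}(n)$. For $q\ge1$, let $\mathcal X_q$ be the set of $j$ for which $K_j$ meets $B_q$ without being contained in it.

If $d_j>0$, then $K_j$ misses $S_{2R}(n)$. Hence every $j\in\mathcal X_q$ has $d_j=0$ and $K_j\cap B_{q-1}=\emptyset$. The sets $\mathcal X_q$ are disjoint, and each contains at most $4b$ indices per layer.

Take $O$ supported in $B_0$ with $\|O\|\le1$, and conjugate it by the gates of $D'$ one at a time. Let $e_q(j)$ be its distance, after $j$ gates, from the operators supported in $B_q$. Then $e_q(0)=0$ and $e_0(j)\le1$. For $q\ge1$, a gate outside $\mathcal X_q$ leaves $e_q$ unchanged. A gate in $\mathcal X_q$ commutes with all operators on $B_{q-1}$, so

$$e_q(j)\le e_q(j-1)+|\delta_j|\,e_{q-1}(j-1).$$

Iterating this inequality yields

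$$e_k(P)\le\sum_{j_1<\dots<j_k,\ j_q\in\mathcal X_q}\ \prod_{q=1}^k|\delta_{j_q}|.$$

The sum has at most $(4b)^k\binom{L+k-1}{k}\le(8ebL/k)^k$ terms. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,

$$e_k(P)^2\le\Big(\frac{8ebL}{k}\Big)^k\prod_{q=1}^k\sum_{j\in\mathcal X_q}\delta_j^2\le\Big(\frac{8ebL\,\Xi}{k^2}\Big)^k. \tag{9}$$

The same bound holds for $D'^\dagger$, with the order of the gates reversed.

With probability at least $1-\kappa/2$, we have $L\Xi\le14RA/\kappa$. Since $k\ge R/(2b)$, the base in (9) is then $O(Ab^3/(\kappa R))$. Choose $C$ so large that this base is at most $1/4$ and $2^{-k}\le\kappa/2$. By (8), we may also assume that $\|D-D'\|\le\kappa/4$ with probability at least $1-\kappa/2$. The two estimates together prove the lemma. □

*Proof of Theorem 1.* The circuit (1) enlarges supports by at most $L$ sites on each side, which settles the case $\ell\ge L$. Otherwise, Lemma 2 applies with $R=\ell$ and with $R=4\ell$.

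For $W_P$, take $R=2\ell$. An operator of norm at most one on $S_R(n)$ has Pauli coefficients whose squared moduli sum to at most one. By Cauchy–Schwarz and Lemma 1, the supremum over such operators of the squared tail outside $S_{2R}(n)$ has expectation at most $C\,8^{2R+1}16^{-2R}=O(4^{-R})$. This holds in both directions. So $W_P$ is $(2\ell,4\ell,\kappa/4)$-local with probability at least $1-\kappa/4$.

Finally, $U\,\mathrm{CZ}^L$ enlarges a radius by at most one. Apply Lemma 2 with tolerance $\kappa/4$ and compose the three factors in (7). In either direction, each factor at most doubles the radius. □

## B Proof for Theorem 2

We use three lemmas. The first is an instance of the parity structure in [10].

**Lemma 3.** *The operator $V(\theta)Z_nV(\theta)^\dagger$ is odd. In a gapped even chain, $\omega(O)=0$ for every local odd Hermitian $O$.*

*Proof.* Let $\Theta$ be the antilinear automorphism that negates each $X_n,Y_n,Z_n$. Conjugation by a single-qubit unitary, or by the ring CZ layer, sends these generators to odd Hermitian operators. It therefore commutes with $\Theta$, which proves the first claim.

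Since $\Theta$ fixes every $h_x$, the state $O\mapsto\overline{\omega(\Theta O)}$ is a ground state. By uniqueness it equals $\omega$, which proves the second claim. □

We rely on two published facts about finite-range chains.

- A gapped ground state has the *split property*: each half-chain generates a type I factor in its GNS representation [13, Corollary 1.6].
- The translation-invariant ground states are exactly the translation-invariant states of minimal mean energy [14].

Write $F_{[a,b]}(\rho)$ for the squared fidelity between the marginals of $\rho$ and $\omega$ on cells $a,\dots,b$.

**Lemma 4.** *For a gapped even chain and $\kappa>0$, there are local Hermitian operators $B^-,B^+$ whose translates satisfy*

$$(\rho-\omega)\Big(B^-_a+\sum_{x=a}^{b-1}h_x+B^+_b\Big)\ge\Delta\big(1-F_{[a,b]}(\rho)\big)-\kappa$$

*for all $a<b$ and every state $\rho$ of the infinite chain.*

*Proof.* The plan is to transplant the window of $\rho$ into the GNS space of $\omega$, where the gap applies.

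Uniqueness makes $\omega$ pure and translation invariant. By the split property, the GNS space factors as $\mathcal K^-\otimes\mathcal H_{[a,b]}\otimes\mathcal K^+$, with the half-chains acting irreducibly on $\mathcal K^\pm$.

The operator $H_\omega-h_{a-1}-h_b$ generates the decoupled dynamics, which preserves each factor. Hence, as quadratic forms,

$$H_\omega=(H^-+h_{a-1})+\sum_{x=a}^{b-1}h_x+(h_b+H^+)+c_{ab}, \tag{10}$$

where $H^\pm$ implements the half-chain dynamics on $\mathcal K^\pm$ and $c_{ab}$ is a scalar. Each $H^\pm$ is bounded below because their sum is, and we set the bottom of its spectrum to zero. Up to translation, $\mathcal K^\pm$ and $H^\pm$ do not depend on $a,b$.

Let $\sum_i\lambda_i|\xi_i\rangle\langle\xi_i|$, with $\lambda_i>0$, be the spectral decomposition of the marginal of $\Omega$ on $\mathcal K^-$. By (10), $\sum_i\lambda_i\langle\xi_i|H^-|\xi_i\rangle<\infty$. Let $P_\chi$ project onto $\xi_1,\dots,\xi_\chi$, and consider the channel

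$$\sigma\mapsto P_\chi\sigma P_\chi+\operatorname{Tr}[(1-P_\chi)\sigma]\,|\xi_1\rangle\langle\xi_1|.$$

Apply it to the left factor of $\Omega$. As $\chi$ grows, the state converges to $\Omega$ in trace norm, and the expectation of $H^-$ converges to its value in $\Omega$. Fix $\chi$ so that the expectation of $H^-+h_{a-1}$ changes by at most $\kappa/4$.

We now make this channel depend on finitely many cells. Its dual is a unital completely positive map $\Psi:M_\chi\to B(\mathcal K^-)$. Apply Kaplansky's density theorem to the square root of its Choi matrix. This gives a bounded net of completely positive maps $\Psi_\alpha$, with values in local operators, that converges strongly to $\Psi$.

To restore unitality, put $g_\alpha=g(\Psi_\alpha(1))$ with $g(t)=\min\{1,t^{-1/2}\}$. Replace $\Psi_\alpha(X)$ by

$$g_\alpha\Psi_\alpha(X)g_\alpha+\big(1-g_\alpha^2\Psi_\alpha(1)\big)\langle\xi_1|X|\xi_1\rangle.$$

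These maps are unital, completely positive and local, and they have the same strong limit.

The compression of $H^-+h_{a-1}$ to $\operatorname{ran}P_\chi$, tensored with cell $a$, is a finite matrix. Let $B^-_a$ be its image under $\Psi_\alpha\otimes\mathrm{id}$. Choose $\alpha$ so that $\omega(B^-_a)$ is within $\kappa/2$ of $\langle\Omega|H^-+h_{a-1}|\Omega\rangle$. Construct $B^+_b$ in the same way.

Applying the two local channels to $\rho$ produces a density matrix $\sigma$ on the GNS space, with the same marginal as $\rho$ on $[a,b]$. Let $K=B^-_a+\sum_{x=a}^{b-1}h_x+B^+_b$. Equation (10) and $H_\omega\Omega=0$ give

$$\rho(K)+c_{ab}=\operatorname{Tr}\sigma H_\omega\ge\Delta\big(1-\langle\Omega|\sigma|\Omega\rangle\big),\qquad \omega(K)+c_{ab}\le\kappa.$$

Monotonicity of fidelity gives $\langle\Omega|\sigma|\Omega\rangle\le F_{[a,b]}(\rho)$. Subtracting the two inequalities proves the lemma. □

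**Lemma 5.** *For a gapped even chain and $\kappa>0$, there are $\zeta,C>0$ with the following property. Take a random state on a ring of at least $w+C$ cells, where $w\ge2$. Let $\bar F$ be its mean squared fidelity with $\omega$ on a uniformly placed window of $w$ cells. If $\Delta(1-\bar F)>2\kappa$, then its error per site satisfies*

$$\mathbb E\,\mathcal E\ge\min\Big\{\zeta,\ \frac{\Delta(1-\bar F)-2\kappa}{pw}\Big\}-\frac CN.$$

*Proof.* Let $\bar\rho$ be the state averaged over its randomness and over cell translations. Put $u=(\bar\rho-\omega)(h_0)$. Averaging Lemma 4 gives

$$(w-1)u+(\bar\rho-\omega)(B^-+B^+)\ge\Delta(1-\bar F)-\kappa.$$

There is a $\zeta>0$ such that, on all sufficiently long rings, $u\le p\zeta$ implies $|(\bar\rho-\omega)(B^-+B^+)|\le\kappa$. Otherwise a sequence of counterexamples would have a translation-invariant local limit that has minimal mean energy and differs from $\omega$. By [14], this would contradict uniqueness.

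Thus $u/p$ is at least the stated minimum. Using a marginal of $\omega$ as a trial state on the ring gives $E_0\le(N/p)\,\omega(h_0)+2\|h_0\|$, which accounts for the term $C/N$. □

*Proof of Theorem 2(a) and (4).* Apply Theorem 1 with tolerance $1/4$ and $\ell=\lceil C\ell_*\rceil$. When $V$ is local at $n$, set $O=\Pi_{S_{8\ell}(n)}(VZ_nV^\dagger)$. This operator is odd, has norm at most one, and lies within $1/2$ of $VZ_nV^\dagger$. Its expectation is therefore at least $1/2$ in $V|0\rangle$, whereas $\omega(O)=0$.

Consider the window of $w=2\lceil8\ell/p\rceil+1$ cells centered on the cell of $n$. The two marginals there have trace distance at least $1/4$, so $1-F\ge1/16$ by the Fuchs–van de Graaf inequality. Hence $1-\bar F\ge1/32$, and Lemma 5 with $\kappa=\Delta/128$ proves (a).

For (4), note that $VZ_nV^\dagger$ is an odd involution supported in $S_L(n)$. Its outcome distribution is $(1,0)$ in $V|0\rangle$ and $(1/2,1/2)$ in $\omega$. So $\bar F\le1/2$ for $w=2\lceil L/p\rceil+1$. Apply Lemma 5, and let $N\to\infty$, then $L\to\infty$, then $\kappa\to0$. □

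*Proof of Theorem 2(b).* We show that low energy forces a correlation that the light cone forbids.

In each fermion-parity sector $s$, the Jordan–Wigner transformation gives

$$H=E_s+\sum_k4|\cos k|\,\nu_k.$$

The momenta have spacing $2\pi/N$, and $\nu_k$ counts excitations of the Fermi sea $\{\cos k<0\}$. Changing at most one mode fixes the parity, so $E_0\le E_s+4$. All observables below preserve parity, and we average over the two sectors with their weights in the state.

Put $\varepsilon=\mathbb E\,\mathcal E+4/N$. Splitting the modes at $|\cos k|=\sqrt\varepsilon$ gives

$$N^{-1}\,\mathbb E\sum_k\langle\nu_k\rangle\le C\sqrt\varepsilon. \tag{11}$$

Let $\ell=\lceil C\ell_*\rceil\ge2$. Let $u,v$ be the normalized modes with amplitudes $i^x/\sqrt\ell$ on $[n,n+\ell)$ and $[n+20\ell,n+21\ell)$, respectively. Discard the fraction $O(\ell/N)$ of positions $n$ for which $[n,n+21\ell)$ crosses the Jordan–Wigner seam. The occupations $\hat n_u,\hat n_v$ are then projectors supported on the corresponding arcs of qubits.

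Let $\Gamma$ be the one-particle projector onto the Fermi sea, and put $d=x-y$. Up to an error $O((1+|d|)/N)$, the quantity $i^{-d}\Gamma_{xy}$ equals $1/2$ for $d=0$, equals $i/(\pi d)$ for odd $d$, and vanishes otherwise. Consequently, up to $O(\ell^2/N)$,

$$\langle u|\Gamma|u\rangle=\langle v|\Gamma|v\rangle=\tfrac12,\qquad|\langle u|\Gamma|v\rangle|^2=g_\ell\ge200^{-2},$$

with the same $g_\ell$ in both sectors. By Wick's theorem, the Fermi-sea expectations of $\hat n_u$, $\hat n_v$ and $\hat n_u\hat n_v$ are $1/2$, $1/2$ and $1/4-g_\ell$, up to the same error.

Write the annihilation operator of $u$ as $\alpha+\beta^\dagger$, where $\alpha,\beta$ annihilate the Fermi sea. The normalized Fourier coefficients of $u$ satisfy $|\hat u(k)|^2\le\ell/N$. Averaging over $n$ cancels the terms between different momenta, so (11) gives

$$\mathbb E\langle\alpha^\dagger\alpha+\beta^\dagger\beta\rangle\le C\ell\sqrt\varepsilon.$$

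The same holds for $v$.

Now normal order the three observables. Every nonconstant monomial ends in an annihilator or begins with a creator, and all its factors have norm at most one. Cauchy–Schwarz therefore gives

$$\mathbb E\,\big|\operatorname{Cov}(\hat n_u,\hat n_v)+g_\ell\big|\le C(\ell\sqrt\varepsilon)^{1/2}+C\ell^2/N, \tag{12}$$

where the covariance is taken in $V|0\rangle$.

Apply Theorem 1 with $\kappa=200^{-2}/12$ at both $n$ and $n+20\ell$. With probability at least $1/2$, the operators $V^\dagger\hat n_uV$ and $V^\dagger\hat n_vV$ lie within $\kappa$ of operators with disjoint supports. Since $|0\rangle$ is a product state, the covariance then has modulus at most $6\kappa\le g_\ell/2$. For $N\ge C\ell^2$, (12) forces $\varepsilon\ge c/\ell^2$. Enlarging $C$ absorbs the term $4/N$. □

## C Proof for Theorem 3

**Lemma 6.** *For either type of chain and sufficiently large $N$, the enhanced Gaussian initialization gives $\mathbb E\|\nabla f(\theta^0)\|^2\ge cNL$.*

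*Proof.* At least one site per cell belongs to the support of a nonidentity Pauli term of $H$. Let $n(j)$ be such a site, and let the term have support $J$ and coefficient $\alpha$. The 2-design identity [1, Appendix C, Eq. (14)] shows that, for any string $Q$ with support exactly $J$,

$$\mathbb E(\partial_jf)^2\ge\alpha^23^{-|J|}\,\mathbb E\big(\partial_j\langle0|W_P^\dagger\widetilde QW_P|0\rangle\big)^2,\qquad\widetilde Q=\mathrm{CZ}^LQ\,\mathrm{CZ}^L.$$

At $n(j)$, give $Q$ whichever of $X,Y$ the generator $G_j$ does not have. Put $Z$ on the rest of $J$. Then $\widetilde Q$ anticommutes with $G_j$, and their product is diagonal.

Expand the conjugation into Pauli paths. At the first gate where two paths separate, one has a sine and the other a cosine. They are therefore orthogonal in expectation, also after differentiation. The path that changes its string only at gate $j$ contributes a product of $O(L)$ factors $\mathbb E\cos^2\theta^0_1\ge e^{-\gamma^2}$. This product is at least $c$. Summing over $j$ proves the lemma. □

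*Proof of Theorem 3.* By Cauchy–Schwarz and (2), for $s<T$,

$$\|\theta^T-\theta^s\|^2\le2N\,\mathcal E(\theta^s)\sum_{t=s}^{T-1}\eta_t. \tag{13}$$

Since $\mathcal E\le C$, taking $s=0$ gives (3) with $CA$ in place of $A$. Theorem 2 proves (a).

For (b), the unmasked first step gives $\frac\eta2\|\nabla f(\theta^0)\|^2\le f(\theta^0)-E_0\le CN$. Take expectations and apply Lemma 6 to obtain $\eta\le C/L$. Then (5) follows from (a).

For (c), we may assume $a<1$. Suppose the proposed rate holds up to time $T$. Apply (13) to the first step and to each later dyadic time interval. Minkowski's inequality gives

$$\big(\mathbb E\|\theta^T-\theta^0\|^2\big)^{1/2}\le C\sqrt{\frac NL}\Big(1+\sum_{2^q<T}\sqrt{K\,2^{q(1-a)}}\Big).$$

So (3) holds with $A=O_{a,K}(T^{1-a})$. For sufficiently large $N$, Theorem 2 yields

$$KT^{-a}\ge c_{a,K}\,\big(T^{1-a}\log^3T\big)^{-z}.$$

This fails for large $T$, because $a>z(1-a)$. □

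## D Proof for Theorem 4

**Lemma 7.** *Set the angles frozen by the sawtooth mask to zero. Let $\theta_n$ be the active angle on site $n$, with $\theta_n=0$ if there is none, and put $\varphi_n=\pi/2-\theta_n$. Then the energy of a dimer $(a,b)$ is*

$$g(\varphi_a,\varphi_b)=1-\tfrac14(1+\cos\varphi_a)(1+\cos\varphi_b).$$

*Proof.* Each qubit stays in $|0\rangle$ until its only rotation. The CZ gate on a bond $(x,x+1)$ acts trivially until both endpoints have been rotated. It is then applied $\min\{r_x,r_{x+1}\}$ times.

For $2\le x\le2L'-1$, this number equals $\min\{x,2L'-x\}$ and has the parity of $x$. So the gate survives on dimer bonds and cancels on the others. Every remaining bond touches the first site of a block. That site is in $|0\rangle$, so a CZ on such a bond may be inserted or deleted freely.

The output is therefore a product over dimers of the states $\mathrm{CZ}_{a,b}\,\mathrm{RY}(\theta_a)\mathrm{RY}(\theta_b)|00\rangle$. The formula follows from $|\langle+|\mathrm{RY}(\theta)|0\rangle|^2=(1+\cos\varphi)/2$. □

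*Proof of Theorem 4.* We may assume that $L$ is large. For bounded $L$, (6) holds by the choice of $C$, and (b) follows from Theorem 2(a), since $\ell_*\le L$.

Fix a dimer, and let $\Sigma$ be the sum of $|\theta^0_j|$ over the $O(L^2)$ parameters within distance $2L+4$ of it. By Chebyshev's inequality, $\Sigma\le CL^2\gamma\le C/L^2$ except with probability $O(L^{-2})$. The exceptional event contributes $O(L^{-2})$ to the expected energy of the dimer, so we discard it.

Setting the frozen angles to zero changes the energy of this dimer by at most $\Sigma$, uniformly in the active angles. A partial derivative on this dimer involves $O(L)$ terms of $H$. By the parameter-shift rule, the same replacement changes that derivative by at most $CL\Sigma\le C/L$. Lemma 7 therefore gives, for an active site $a$ with partner $b$,

$$\varphi_a^{t+1}=\varphi_a^t-\frac\eta4\sin\varphi_a^t\,(1+\cos\varphi_b^t)+O(\eta/L).$$

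When $|\varphi_a|,|\varphi_b|\le2$, the ratio $\sin\varphi_a\,(1+\cos\varphi_b)/(4\varphi_a)$ lies in $[1/16,1/2]$. The angles start within $\Sigma$ of $\pi/2$. By induction they stay in $[-2,2]$, and every active angle satisfies

$$|\varphi_a^T|\le2e^{-\eta T/16}+C/L.$$

For a dimer with two active sites, $g\le(\varphi_a^2+\varphi_b^2)/4$. For the first dimer of a block, $\varphi_a=\pi/2$ and $g\le1/2+\varphi_b^2/8$. There are at most $N/(2L)+1$ blocks, so summing over dimers proves (6).

The Hessian of $g$ has norm at most $3/4$. Hence (2) holds when $\gamma=0$ and $\eta\le1$.

For (b), vary a single RY angle from $\theta=0$, in any layer and on any site. All other qubits remain in $|0\rangle$, so every CZ acts trivially, and the derivative of $f$ has modulus $1/4$. The perturbation estimate above then gives $\mathbb E\|\nabla f(\theta^0)\|^2\ge cNL$. As in Appendix C, this forces $\eta\le C/L$, and Theorem 3(a) gives (5). □
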